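# Zero-sum stochastic games: nonlinear and missing limit optimal trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted zero-sum stochastic games with finitely many states, compact action sets and continuous data. We determine all curves that arise, from a given initial state, as the limit of the cumulated payoff under optimal stationary strategies when the discount factor $\lambda$ vanishes. They need not be linear: beyond the form imposed by a finite Markov chain, the only constraint is one linear identity. For any prescribed $\varepsilon(\lambda)\to0$, each such curve is the limit under all pairs of $\varepsilon(\lambda)$-optimal stationary strategies in some game with a uniform value. The same construction gives a game with two non absorbing states and a uniform value that has no limit optimal trajectory, in stationary strategies, for the occupation measure. With one non absorbing state, optimal stationary play is almost linear outside a set of discount factors of finite logarithmic measure, and this is sharp.

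## 1. Introduction

A zero-sum stochastic game with a small discount factor can be examined at two levels:

1) *values*: one asks whether the discounted value $v_\lambda$ converges, or even whether a uniform value exists;

2) *plays*: one places the stages on $[0,1]$ according to their weights, and follows the payoff and the occupation measure cumulated up to time $t$ under good strategies.

Sorin and Vigeral [10] showed that absorbing games with compact action sets behave well at the second level. Suitable asymptotically optimal stationary strategies make the occupation measure converge, and make the cumulated payoff converge to the line $t\mapsto tv$.

We show where these results stop. Convergence of the occupation measure is lost with a second non absorbing state. For the payoff, linearity cannot be obtained in general under optimal strategies, nor under stationary $\varepsilon(\lambda)$-optimal strategies for any rate $\varepsilon(\lambda)\to0$ fixed in advance of the game. We describe exactly which curves may replace the line. The games behind these two failures have a uniform value, so nothing goes wrong at the first level.

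Section 2 contains the definitions and the statements. The main construction is in Section 3. It is applied to payoffs in Section 4 and to occupation measures in Section 5. Section 6 returns to absorbing games.

## 2. Limit optimal trajectories

A *compact game* has a finite state space $\Omega$, compact metric action sets $I$ and $J$, and a jointly continuous payoff $g$ and transition $\rho$. Past states and actions are observed. A stationary strategy is called $\varepsilon$-optimal in the discounted game $\Gamma_\lambda$ if it is so from every initial state. An absorbing state has a constant payoff, and actions played there are ignored.

Stage $n$ of $\Gamma_\lambda$ occupies the interval $[t_{n-1},t_n)$, where $t_n=1-(1-\lambda)^n$. Fix a stationary pair and an initial state $\omega$. The expected stage payoff and the law of the state are then step functions on $[0,1)$. Their integrals over $[0,t]$ are denoted by $l^\omega_\lambda(t)$ and $Q^\omega_\lambda(t)$.

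An *accuracy* is a function $\varepsilon(\lambda)\ge0$ that tends to $0$ with $\lambda$. An *$\varepsilon$-family* consists of a pair of $\varepsilon(\lambda)$-optimal stationary strategies for each $\lambda$. In particular, a $0$-family is made of optimal pairs. We use the notions of [10] in the following form.

**Definition 1.** A limit optimal trajectory for the payoff (LOTP) is the uniform limit of $(l_\lambda^\omega)_{\omega\in\Omega}$, as $\lambda\to0$, under some $\varepsilon$-family for some accuracy $\varepsilon$. It is *strong* if it is the limit under all such families. A limit along a sequence $\lambda_n\to0$ is called a *weak* LOTP. The corresponding notions for the occupation measure (LOTM) are obtained with $(Q_\lambda^\omega)_{\omega\in\Omega}$.

The study of these trajectories starts with Sorin, Venel and Vigeral [9], who proved linearity for one player when the values converge uniformly. According to [10], a compact absorbing game has a LOTM and a linear LOTP. This LOTP is strong if the game is finite, while in a compact example $t-t^2$ is a second LOTP. For finite stochastic games, Catoni, Oliu-Barton and Ziliotto [1] proved that optimal strategies always give a linear limit. Other evaluations of finite games are considered in [7, 8].

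The curves relevant to compact games are the following. Throughout, $T=-\ln(1-t)$. Let $\mathcal E$ be the space of real functions on $\mathbb R_+$ that are finite sums of terms $c\,\theta^me^{-\gamma\theta}$, with $c,\gamma\in\mathbb C$, $\operatorname{Re}\gamma>0$ and $m\in\mathbb N$.

**Definition 2.** A function $l:[0,1]\to\mathbb R$ is *admissible* if, for some $v\in\mathbb R$ and $k\in\mathcal E$,
$$l(t)=tv+(1-t)\int_0^{T}k(\theta)\,d\theta,\tag{1}$$
and if
$$\int_0^1\frac{l(t)-tv}{1-t}\,dt=0.\tag{2}$$

Given (1), identity (2) reads $\int_0^\infty e^{-\theta}k(\theta)\,d\theta=0$. Every polynomial vanishing at $0$ has the form (1). For instance, $t(1-t)(2-3t)$ is admissible.

Our main results are the three theorems below.

**Theorem 3.** *Fix an accuracy $\varepsilon$. For $l:[0,1]\to\mathbb R$, the following are equivalent.*

*(i) There are a compact game, a state $\omega$ and a $0$-family under which $l^\omega_\lambda\to l$.*

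*(ii) $l$ is admissible.*

*(iii) There are a compact game and a state $\omega$ such that $l_\lambda^\omega\to l$ under every $\varepsilon$-family. Moreover the game has a uniform value, and for small $\lambda$ all pairs of optimal strategies, stationary or not, induce the same law on plays.*

Thus the theorem of [1] fails for compact games, even when optimal play is unique and its payoff trajectory converges. The game in (iii) depends on $\varepsilon$, and the statement concerns one initial state. Proposition 12 shows that both restrictions are necessary.

**Theorem 4.** *There is a compact game with two non absorbing states that has a uniform value and a linear strong LOTP, but no LOTM.*

**Theorem 5.** *Consider compact games with a single non absorbing state, started in that state.*

*a) In such a game, fix $c>0$. Let $E_c$ be the set of $\lambda\le1/2$ for which some optimal stationary pair satisfies $\max_t|l_\lambda(t)-tv_\lambda|\ge c$. Then $\int_{E_c}d\lambda/\lambda<\infty$.*

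*b) Let $E$ be a closed subset of $(0,1/2]$ that accumulates at $0$, with $\int_Ed\lambda/\lambda<\infty$. There is such a game whose optimal stationary pair is unique for small $\lambda$ and satisfies $l_\lambda(t)\to t-t^2$ as $\lambda\to0$ in $E$.*

We borrow a method from Vigeral [11]: prescribe the values of two states, at a distance of order $\sqrt\lambda$ from each other, and solve for the transitions. It served there to make the values diverge. Here they converge. We connect several such pairs by an arbitrary transient Markov chain, and we make the saddle points strict so as to control all nearly optimal stationary strategies. Trajectories built from powers and logarithms of $1-t$, as in (1), were obtained for finite games by Jaffuel and Oliu-Barton [3]. The derivative of $v_\lambda$ is already a tool in the preprint version of [1].

**Notation.** We use interchangeably the parameters
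$$\lambda,\qquad z=\sqrt{\lambda/(1-\lambda)},\qquad \tau=\ln z^2 .$$
A dot denotes a derivative in $\tau$. If a stationary pair has transition matrix $P=\mathrm{Id}+L$ and stage payoff vector $g$, its discounted payoff vector $r$ is the solution of
$$z^2(g-r)+Lr=0.\tag{3}$$

We also use the clock $\theta=-\ln(1-t)$, on which each stage has length $\ln(1+z^2)\sim z^2$. If $c_\lambda(\theta)$ is the expected stage payoff on this clock, then $l^\omega_\lambda(t)=\int_0^Te^{-\theta}c_\lambda(\theta)\,d\theta$. Uniform convergence of $l_\lambda^\omega$ is therefore equivalent to weak\* convergence of $c_\lambda$ in $L^\infty(\mathbb R_+)$. The same applies to $Q^\omega_\lambda$.

Uniform values will come from the theorem of Mertens and Neyman [4], stated here for compact games.

**(MN)** *Suppose that for every $\alpha<1$ there is a sequence $\lambda_i\to0$ with $\lambda_{i+1}\ge\alpha\lambda_i$ and $\sum_i\|v_{\lambda_{i+1}}-v_{\lambda_i}\|<\infty$. Then the uniform value exists.*

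## 3. Games with prescribed optimal play

### 3.1. The game $\Gamma(A,w)$

Let $S$ be a finite set. Call an $S\times S$ matrix *transient* if its off-diagonal entries are nonnegative and its row sums, denoted by $-\kappa_s$, are negative. The data of the construction are:

- a continuous map $z\mapsto A(z)$ from $(0,1]$ to a compact set of transient matrices;
- a $C^1$ map $w:(0,1]\to\mathbb R^S$ such that $w(z)\to0$ as $z\to 0$ and $\dot w=zw'(z)/2$ is bounded. We set $w(0)=0$.

Three constants $G$, $K$ and $z_0$ will be chosen below. The non absorbing states are the pairs $(s,\sigma)\in S\times\{+1,-1\}$, and the payoff in $(s,\sigma)$ is $\sigma G$. There are two absorbing states $\pm K^*$, with payoffs $\pm K$. Both action sets are $[0,z_0]$. The value will be
$$u_z(s,\sigma)=w_s(z)+\sigma z,\qquad u_z(\pm K^*)=\pm K.$$

Fix a state $(s,\sigma)$ and actions $a,b$ of Players 1 and 2. If $a=b=0$, the state does not move. Otherwise put $\zeta=\sqrt{(a^2+b^2)/2}$ and
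$$N(\xi)=\xi^2\big(\sigma G-u_\xi(s,\sigma)\big)+\zeta^2\sum_{s'}A_{ss'}(\zeta)\,u_\xi(s',\sigma),\qquad \xi\in[0,1].$$
Let $N[a,b]$ be the divided difference $\frac{N(a)-N(b)}{a-b}$, equal to $N'(a)$ when $a=b$. Define $q$ and $\mu$ by
$$2\sigma q=N[a,b]-2(a-b),\qquad \mu=aN[a,b]-N(a)+b^2-a^2.\tag{4}$$
The state moves

- to $(s,-\sigma)$ with probability $q$,
- to $(s',\sigma)$, for $s'\ne s$, with probability $\zeta^2A_{ss'}(\zeta)$,
- to $\pm K^*$ with probability $\frac12\big(\zeta^2\kappa_s(\zeta)\pm\mu/K\big)$,

and stays in place otherwise.

Let us check that this defines a compact game. On non absorbing states, $u_\xi=O(1)$ and $du_\xi/d\xi=O(1/\xi)$. The derivative of $\xi^2u_\xi$ is thus $O(\xi)$, and its divided difference at $a,b$ is $O(a+b)$. The divided difference of $u_\xi$ is $O(1/(a+b))$. This follows from the mean value theorem when $\min(a,b)\ge\max(a,b)/2$, and from the boundedness of $u$ otherwise. Since $\zeta\le a+b\le2\zeta$, we obtain
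$$q=\big(G/2+O(1)\big)(a+b),\qquad \mu=\sigma Gab+O(\zeta^2),$$
with constants that depend only on $A$ and $w$.

First choose $G$ so large that
$$a+b\le q\le G(a+b).\tag{5}$$
Next choose $K$ so large that $|\mu|\le K\zeta^2\kappa_s(\zeta)$ in all cases. All the probabilities of moving are now nonnegative and $O(a+b)$. For $z_0\le 1$ small enough their sum is at most $1$. They are continuous at $(0,0)$ by this bound. They are continuous elsewhere because $u_\xi$ is continuous on $[0,1]$ and $C^1$ on $(0,1]$.

### 3.2. Optimal and nearly optimal strategies

**Lemma 6.** *For $z\le z_0$ one has $v_\lambda=u_z$, and playing $z$ at every stage is optimal for both players. Under any pair of optimal strategies, both play $z$ almost surely until absorption.*

*Proof.* Set
$$M(\omega,a,b)=z^2\big(g(\omega)-u_z(\omega)\big)+\sum_{\omega'}\rho(\omega'|\omega,a,b)\big(u_z(\omega')-u_z(\omega)\big).$$
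This vanishes in absorbing states. For $\omega=(s,\sigma)$ and $(a,b)\neq(0,0)$, the definition of the transitions and (4) give
$$M=N(z)+\mu-2\sigma qz=\big[N(z)-N(a)-N[a,b](z-a)\big]+(z-b)^2-(z-a)^2.$$
The bracket vanishes if $z\in\{a,b\}$. Hence
$$M(\omega,z,b)=(b-z)^2,\qquad M(\omega,a,z)=-(a-z)^2.\tag{6}$$

By telescoping, the discounted payoff of an arbitrary pair of strategies from $\omega$ is
$$u_z(\omega)+\mathbb E\sum_{n\ge1}(1-\lambda)^nM(\omega_n,a_n,b_n).$$
So each player guarantees $u_z$ by playing $z$. Against this constant strategy, an optimal strategy must play $z$ almost surely until absorption. The last assertion follows by induction on the stage. ∎

**Lemma 7.** *There is a constant $C_0$ such that, for $z\le z_0$ and $\varepsilon\le 1/C_0$, every $\varepsilon$-optimal stationary strategy of Player 1 satisfies $\mathbb E(a-z)^2\le C_0\varepsilon z^2$ in each non absorbing state. The same holds for Player 2.*

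*Proof.* Let the strategy face the constant action $z$. Let $r$ be the resulting payoff and $\Delta=u_z-r$, so that $\Delta\in[0,\varepsilon]^\Omega$. Fix $s$. In state $(s,\sigma)$, write $\delta_\sigma=\mathbb E(a-z)^2$ and $\bar q_\sigma=\mathbb Eq$.

By (3) and (6), $\delta_\sigma=(z^2\Delta-L\Delta)(s,\sigma)$. The moves other than the one to $(s,-\sigma)$ have total probability $O(\mathbb E\zeta^2)=O(z^2+\delta_\sigma)$. Therefore, for some constant $C$,
$$\delta_\sigma\le\bar q_\sigma\big(\Delta(s,\sigma)-\Delta(s,-\sigma)\big)+C\varepsilon(z^2+\delta_\sigma).$$
Also, by (5),
$$z\le\bar q_\sigma\le G\big(2z+\sqrt{\delta_\sigma}\big).$$

Assume $C\varepsilon\le1/2$. Divide the first inequality by $\bar q_\sigma$ and add over the two signs. The terms in $\Delta$ cancel, and $\sum_\sigma\delta_\sigma/\bar q_\sigma\le4C\varepsilon z$. Thus
$$\delta_\sigma\le4CG\varepsilon z\big(2z+\sqrt{\delta_\sigma}\big),$$
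which implies $\delta_\sigma=O(\varepsilon z^2)$. For Player 2, use $\Delta=r-u_z$. ∎

### 3.3. Asymptotic properties of the play

Say that $(A,w)$ is *adapted* to an accuracy $\varepsilon$ if there is a positive function $\eta(z)\to0$ such that, as $z\to 0$,
$$\varepsilon=o(\eta^2)\quad\text{and}\quad\sup_{|\xi-z|\le\eta z}\big(\|A(\xi)-A(z)\|+\|\dot w(\xi)-\dot w(z)\|\big)\to0.$$

**Proposition 8.** *Let $(A,w)$ be adapted to $\varepsilon$. Write $A=A(z)$ and $h=(\mathrm{Id}-A(z))\,\dot w(z)$. Under every $\varepsilon$-family of $\Gamma(A,w)$, uniformly in $t$,*
$$Q_\lambda^{(s,\sigma)}(t)(s',\sigma')=\frac{G+\sigma'h_{s'}}{2G}\int_0^Te^{-\theta}(e^{\theta A})_{ss'}\,d\theta+o(1),\tag{7}$$
$$l_\lambda^{(s,\sigma)}(t)=(1-t)\int_0^T(e^{\theta A}h)_s\,d\theta+o(1).\tag{8}$$

*Proof.* **Step 1: the mean transitions.** In a given state $(s,\sigma)$, let $\mathcal B$ be the event that $|a-z|>\eta z$ or $|b-z|>\eta z$. Lemma 7 and Chebyshev's inequality give $\mathbb P(\mathcal B)\to0$. Since $\zeta^2\le2z^2+(a-z)^2+(b-z)^2$, we also have $\mathbb E[\zeta^2 1_{\mathcal B}]=o(z^2)$, and hence $\mathbb E[\zeta 1_{\mathcal B}]=o(z)$.

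Outside $\mathcal B$, we have $\zeta\sim z$, $A(\zeta)=A+o(1)$ and $N(a)=\sigma Gz^2+o(z^2)$. Moreover $N[a,b]=N'(\xi)$ for some $\xi$ between $a$ and $b$. Using $du_\xi(s',\sigma)/d\xi=2\dot w_{s'}(\xi)/\xi+\sigma$, we get
$$N[a,b]=2z\big(\sigma G-\dot w_s+(A\dot w)_s\big)+o(z)=2z(\sigma G-h_s)+o(z).$$
These estimates are uniform outside $\mathcal B$. On $\mathcal B$ we use $q=O(\zeta)$ and $\mu=O(\zeta^2)$. By (4),
$$\begin{aligned}\mathbb Eq&=z(G-\sigma h_s)+o(z),\\ \mathbb E\mu&=z^2(\sigma G-2h_s)+o(z^2),\\ \mathbb E[\zeta^2A(\zeta)]&=z^2A+o(z^2).\end{aligned}\tag{9}$$

**Step 2: the occupation measure.** By compactness it suffices to work along a sequence $z\to0$ on which $A$ and $h$ converge. We keep the same letters for their limits. Let $p_n$ be the law of the state at stage $n$, starting from $(s,\sigma)$, and put $\bar p_n(s')=p_n(s',+1)+p_n(s',-1)$.

By (9), $\bar p_{n+1}=\bar p_n(\mathrm{Id}+z^2A)+o(z^2)$, uniformly in $n$. On the clock $\theta$, $\bar p(s')$ thus converges locally uniformly to $(e^{\theta A})_{ss'}$. Again by (9),
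$$p_{n+1}(s',\sigma')-p_n(s',\sigma')=z\big[(G+\sigma'h_{s'})\bar p_n(s')-2Gp_n(s',\sigma')\big]+o(z).$$
Sum this over $n\le\theta/z^2$ and multiply by $z$. The left side telescopes and tends to $0$. Hence $p(s',\sigma')$ converges weak\* to
$$\frac{G+\sigma'h_{s'}}{2G}\,(e^{\theta A})_{ss'},$$
which proves (7).

**Step 3: the payoff.** Put $k(\theta)=(e^{\theta A}h)_s$. The non absorbing states contribute $\sum\sigma'G\,p_n(s',\sigma')$ to the expected stage payoff. By Step 2, this converges weak\* to $k$.

The contribution of the absorbing states starts at $0$. At stage $n$ it changes by
$$\sum_{s',\sigma'} p_n(s',\sigma')\,\mathbb E\mu=z^2\sum_{s',\sigma'} p_n(s',\sigma')(\sigma'G-2h_{s'})+o(z^2).$$
It therefore converges to $\int_0^\theta(k-2k)=-\int_0^\theta k$. The limit of $l_\lambda^{(s,\sigma)}(t)$ is then
$$\int_0^Te^{-\theta}\Big(k(\theta)-\int_0^\theta k\Big)d\theta=e^{-T}\int_0^Tk,$$
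which is (8). ∎

## 4. Limit trajectories of the payoff

In Theorem 3, (iii) implies (i) because optimal stationary strategies exist. We prove the two other implications.

### 4.1. Necessary conditions

For a fixed stationary pair, (3) gives $r=Rg$, where
$$R=z^2(z^2\mathrm{Id}-L)^{-1}=\lambda\sum_{n\ge0}(1-\lambda)^nP^n$$
is a stochastic matrix. Since $\dot R=R-R^2$,
$$\dot r=r-Rr,\qquad\|\dot r\|\le2\|g\|,\qquad\|\ddot r\|\le6\|g\|.\tag{10}$$
Moreover $\dot r$ is jointly continuous in $\tau$ and in the pair. The next lemma is an envelope theorem for saddle points, in the spirit of Milgrom and Segal [5].

**Lemma 9.** *Let $(x_\tau,y_\tau)$ be any $0$-family of a compact game. Then $\tau\mapsto v_\tau$ is Lipschitz, and $\dot v_\tau=\dot r_\tau(x_\tau,y_\tau)$ for almost every $\tau$.*

*Proof.* By optimality,
$$(r_{\tau'}-r_\tau)(x_\tau,y_{\tau'})\le v_{\tau'}-v_\tau\le(r_{\tau'}-r_\tau)(x_{\tau'},y_\tau).$$
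With (10), this shows that $v$ is Lipschitz.

The set of triples $(\tau,x_\tau,y_\tau)$ lies in a separable metric space, so it has at most countably many isolated points. For any other $\tau$, there are $\tau_n\to\tau$, with $\tau_n\ne\tau$, along which the strategies converge to $(x_\tau,y_\tau)$. If $v$ is differentiable at $\tau$, take $\tau'=\tau_n$ above, divide by $\tau_n-\tau$ and use the continuity of $\dot r$. ∎

*Proof of (i) ⇒ (ii).* The expected stage payoffs $c_\lambda$ converge weak\* to a bounded function $c$, and $l(t)=\int_0^Te^{-\theta}c(\theta)\,d\theta$. For $\delta>0$, let $F_\lambda(\delta)$ be the payoff of $(x_\lambda,y_\lambda)$ from $\omega$ when the parameter is $\tau+\ln\delta$. With $\delta_\lambda=\ln(1+\delta z^2)/\ln(1+z^2)$,
$$F_\lambda(\delta)=\delta\big[(\delta\,\mathrm{Id}-L/z^2)^{-1}g\big](\omega)=\delta_\lambda\int_0^\infty e^{-\delta_\lambda\theta}c_\lambda(\theta)\,d\theta.$$
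Since $\delta_\lambda\to\delta$, $F_\lambda(\delta)$ tends to $F(\delta)=\delta\int_0^\infty e^{-\delta\theta}c(\theta)\,d\theta$.

We first establish (1). Adding states if needed, assume $n=|\Omega|\ge3$. By a theorem of Dmitriev and Dynkin [2], for every $n\times n$ stochastic matrix $P$ the eigenvalues of $P-\mathrm{Id}$ lie in the cone
$$\mathcal C=\{\nu\in\mathbb C:\ |\operatorname{Im}\nu|\tan(\pi/n)\le-\operatorname{Re}\nu\}.$$
Let $\nu_1,\dots,\nu_n\in\mathcal C$ be the eigenvalues of $L/z^2$. By Cramer's rule, $F_\lambda(\delta)/\delta=U_\lambda(\delta)/V_\lambda(\delta)$, where $U_\lambda$ is a polynomial of degree less than $n$ and
$$V_\lambda(\delta)=\prod_i\frac{\delta-\nu_i}{1-\nu_i}.$$
Along a subsequence, each $\nu_i$ converges in $\mathcal C$ or goes to infinity. Then $V_\lambda$ tends to a nonzero polynomial whose zeros are in $\mathcal C$. Hence $U_\lambda$ converges pointwise on $(0,\infty)$, necessarily to a polynomial.

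So the Laplace transform of $c$ is rational, with poles in $\mathcal C$. The only point of $\mathcal C$ on the imaginary axis is $0$, and $c$ is bounded. Thus $c$ coincides almost everywhere with an element of $\mathbb R+\mathcal E$. Put $v=l(1)$ and
$$m(\theta)=e^\theta\int_0^\theta e^{-\theta'}\big(c(\theta')-v\big)d\theta'=-e^\theta\int_\theta^\infty e^{-\theta'}\big(c(\theta')-v\big)d\theta'.$$
Then $m\in\mathbb R+\mathcal E$, $m(0)=0$ and $l(t)-tv=(1-t)m(T)$. This is (1), with $k=m'$.

We turn to (2). Since $c-v=k-m$,
$$F(\delta)=v+(\delta-1)\int_0^\infty e^{-\delta\theta}k(\theta)\,d\theta.$$
By (10), the $F_\lambda$ have uniformly bounded second derivatives in $\ln\delta$, so their first derivatives converge. Thus
$$\dot r_\lambda(x_\lambda,y_\lambda)(\omega)\to F'(1)=\int_0^\infty e^{-\theta}k(\theta)\,d\theta.\tag{11}$$
By Lemma 9, the derivative of the Lipschitz function $\tau\mapsto v_\tau(\omega)$ has the same limit as $\tau\to-\infty$ outside a null set. This function is bounded, so the limit is $0$. ∎

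### 4.2. Every admissible curve occurs

We first represent $k$ by a Markov chain. The argument uses an invariant polytope, as in the theory of phase-type distributions [6].

**Lemma 10.** *Every $k\in\mathcal E$ can be written $k(\theta)=(e^{\theta A^\circ}h^\circ)_0$, where $h^\circ$ is a real vector and $A^\circ$ is a transient matrix on some set $\{0,\dots,n\}$, with $A^\circ_{i0}=0$ for $i\ne0$.*

*Proof.* Write $k(\theta)=\langle c,e^{\theta Z}\xi_0\rangle$, where $c$ and $\xi_0$ are real vectors and $Z$ is a real matrix whose eigenvalues have negative real parts. For small $\alpha>0$, the matrix $\mathrm{Id}+\alpha Z$ has spectral radius less than $1$, so it is a strict contraction for some norm. After approximating and dilating the unit ball, we may assume that this ball is a polytope containing $\xi_0$.

Let $\xi_1,\dots,\xi_n$ be its vertices and let $\beta\in(0,1)$ be a contraction ratio. For $0\le i\le n$ we can write
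$$(\mathrm{Id}+\alpha Z)\xi_i=\sum_j\Pi_{ij}\xi_j,\qquad \Pi_{ij}\ge0,\quad\Pi_{i0}=0,\quad\sum_j\Pi_{ij}=\beta.$$
Put $A^\circ=(\Pi-\mathrm{Id})/\alpha$. Then $Z\xi_i=\sum_jA^\circ_{ij}\xi_j$, hence $e^{\theta Z}\xi_0=\sum_j(e^{\theta A^\circ})_{0j}\xi_j$. Take $h^\circ_j=\langle c,\xi_j\rangle$. ∎

In view of (8), one would like to take $A=A^\circ$ and $\dot w=(\mathrm{Id}-A^\circ)^{-1}h^\circ$. But a nonzero constant slope would make $w$ unbounded. We use instead two copies of the chain, which take turns as $\lambda$ varies. A copy has the required slope whenever it can be entered, and its value drifts back while it cannot. Identity (2) is what allows the two copies to share their initial state.

*Proof of (ii) ⇒ (iii).* Adding a constant to all payoffs, we may assume $v=0$. Take $A^\circ$ and $h^\circ$ from Lemma 10, and set $d=(\mathrm{Id}-A^\circ)^{-1}h^\circ$. By (2),
$$d_0=\int_0^\infty e^{-\theta}k(\theta)\,d\theta=0.$$

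Fix three auxiliary functions:

- a smooth, odd, $1$-periodic function $\varphi$ with $\varphi(x)=x$ on $[-\frac13,\frac13]$;
- a continuous $1$-periodic function $\chi\ge0$ that vanishes outside $[-\frac13,\frac13]+\mathbb Z$ and satisfies $\chi(x)+\chi(x+\frac12)=1$;
- a $C^1$ function $W\ge1$ of $\tau\le0$, with $|\dot W|\le1$, that tends to infinity as $\tau\to-\infty$ so slowly that $\varepsilon W^4\to0$.

For $j\in\{0,1\}$ put $\Theta_j(\tau)=j/2+\int_0^\tau W$. Let
$$S=\{0\}\cup\big(\{1,\dots,n\}\times\{0,1\}\big).$$
For $i,i'\ge1$ define
$$A_{00}=A^\circ_{00},\qquad A_{0,(i,j)}=\chi(\Theta_j)A^\circ_{0i},\qquad A_{(i,j),(i',j)}=A^\circ_{ii'},$$
all other entries being $0$, and
$$w_0=0,\qquad w_{(i,j)}=\frac{\varphi(\Theta_j)}{W}\,d_i.$$
The row sums of $A$ are those of $A^\circ$. Also $w\to0$, and
$$\dot w_{(i,j)}=\Big(\varphi'(\Theta_j)-\frac{\varphi(\Theta_j)\dot W}{W^2}\Big)d_i=\varphi'(\Theta_j)\,d_i+o(1)$$
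is bounded. So the game $\Gamma(A,w)$ is well defined.

Take $\eta=W^{-2}$, so that $\varepsilon=o(\eta^2)$. When $z$ changes by at most $\eta z$, the phases $\Theta_j$ change by $O(\eta W)=o(1)$. Hence $(A,w)$ is adapted to $\varepsilon$.

Call copy $j$ *open* at $z$ if $\chi(\Theta_j)>0$. In that case $\varphi'(\Theta_j)=1$, so that $\dot w_{(i,j)}=d_i+o(1)$ and $h_{(i,j)}=h_i^\circ+o(1)$. Since $\dot w_0=0=d_0$, we also have
$$h_0=-\sum_j\chi(\Theta_j)\sum_{i\ge1}A^\circ_{0i}\,\dot w_{(i,j)}=h^\circ_0+o(1).$$
The killed Markov chain with generator $A(z)$, started at $0$, enters only open copies. Forgetting the index $j$ turns it into the chain with generator $A^\circ$. Therefore $(e^{\theta A}h)_0=k(\theta)+o(1)$, uniformly in $\theta$. As $(1-t)T$ is bounded, (8) shows that $l_\lambda^\omega\to l$ for $\omega=(0,+1)$, under every $\varepsilon$-family.

Uniqueness of optimal play is Lemma 6. Finally, define $\tau_i$ by $\Theta_0(\tau_i)=-i/2$. Then $\tau_i\to-\infty$ and $\tau_i-\tau_{i+1}\to0$, so $\lambda_{i+1}/\lambda_i\to1$. Being odd and $1$-periodic, $\varphi$ vanishes on $\frac12\mathbb Z$. Thus $v_{\lambda_i}(s,\sigma)=\sigma z_i$ for large $i$. This sequence is monotone, so (MN) applies to the tails of $(\lambda_i)$. ∎

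**Example 11.** For $l(t)=t(1-t)(2-3t)$ we have $k(\theta)=6e^{-2\theta}-4e^{-\theta}$, and one can take
$$A^\circ=\begin{pmatrix}-2&1\\0&-1\end{pmatrix},\qquad h^\circ=\begin{pmatrix}2\\-4\end{pmatrix},\qquad d=\begin{pmatrix}0\\-2\end{pmatrix}.$$
Whatever the prescribed accuracy $\varepsilon$, the game has eight states. Its limit value at $\omega$ is $0$. Yet under every $\varepsilon$-family, the limit cumulated payoff is positive on $(0,\frac23)$ and negative on $(\frac23,1)$.

### 4.3. Two cases where linearity survives

**Proposition 12.** *Consider a compact game in which $v_\lambda$ converges in every state.*

*a) If, under some $0$-family, $l^\omega_\lambda$ converges for every $\omega$, then all the limits are linear.*

*b) If, for a given $\omega$, $l_\lambda^\omega$ converges to the same function $l$ under every $\varepsilon$-family and for every accuracy $\varepsilon$, then $l$ is linear.*

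*Proof.* Suppose $l^\omega_\lambda\to l$ under some family of stationary pairs, and put $\psi(t)=\frac{l(1)-l(t)}{1-t}$. We have
$$(P^nr)(\omega)=\frac{l^\omega_\lambda(1)-l^\omega_\lambda(t_n)}{1-t_n}.$$
By (10), when $\lambda\to0$ and $t_n\to t<1$,
$$(P^n\dot r)(\omega)\to\Psi(t):=\psi(t)-\frac1{1-t}\int_t^1\psi.$$
If $\Psi=0$, differentiating $(1-t)\Psi(t)$ shows that $\psi$ is constant, so $l$ is linear.

a) Apply (11) and (2) to each initial state. We get $\dot r\to0$ in every state, hence $\Psi=0$.

b) Let $(x_\tau,y_\tau)$ be a $0$-family. Since the values converge, there is a positive function $\eta(\tau)\to0$ with $\|v_{\tau+\eta}-v_\tau\|=o(\eta)$. By (10), both strategies of the pair $(x_\tau,y_{\tau+\eta})$ are $O(\eta)$-optimal at $\tau$. This pair satisfies $r_\tau\ge v_\tau$ and $r_{\tau+\eta}\le v_{\tau+\eta}$. The bound on $\ddot r$ then gives $\dot r_\tau\le o(1)$ in every state, so $\Psi\le0$. In the same way, the pair $(x_{\tau+\eta},y_\tau)$ gives $\Psi\ge0$. ∎

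## 5. Games with a uniform value and no LOTM

For a transient matrix $A$, let $Q_A$ be the following trajectory. From $(s,\sigma)$, it gives each state $(s',\sigma')$ the mass
$$\frac12\int_0^Te^{-\theta}(e^{\theta A})_{ss'}\,d\theta,$$
and it divides the rest of the total mass $t$ equally between the two absorbing states. From an absorbing state, all the mass stays there. The map $A\mapsto Q_A$ is continuous. It is injective, because $Q_A(1)$ determines $(\mathrm{Id}-A)^{-1}$.

**Proposition 13.** *Let $\mathcal A$ be a nonempty compact connected set of transient $S\times S$ matrices. There is a compact game with $2|S|$ non absorbing states, a uniform value and a linear strong LOTP, whose set of weak LOTM is exactly $\{Q_A:A\in\mathcal A\}$. It has no LOTM unless $\mathcal A$ is a singleton.*

*Proof.* Since $\mathcal A$ is compact and connected, for each $m$ and each starting point in $\mathcal A$ there is a finite chain of points of $\mathcal A$, with steps at most $1/m$, that is $1/m$-dense in $\mathcal A$. Follow such chains one after the other, for $m=1,2,\dots$, spending one unit of $-\tau$ on each segment. This gives a Lipschitz path $\tau\mapsto A$ in the convex hull of $\mathcal A$, which is a compact set of transient matrices. The cluster set of the path as $\tau\to-\infty$ is $\mathcal A$.

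Consider $\Gamma(A,0)$. For small $\lambda$ its value is $v_\lambda(s,\sigma)=\sigma z$, so it has a uniform value by (MN). The pair $(A,0)$ is adapted to *every* accuracy $\varepsilon$, with $\eta=\varepsilon^{1/3}+z$. Moreover $h=0$.

By (8), $l_\lambda^{(s,\sigma)}\to0$ under every $\varepsilon$-family, which gives the linear strong LOTP. By (7), the non absorbing states contribute $o(1)$ to this payoff, so the two absorbing states receive the same mass up to $o(1)$. Hence
$$Q_\lambda=Q_{A(z)}+o(1)$$
under every $\varepsilon$-family. The assertions on weak LOTM and on LOTM follow. ∎

Theorem 4 is the case $|S|=1$ and $\mathcal A=[-3,-1]$. Explicitly, one may take $A=-\gamma$ with $\gamma=2+\sin\tau$. Under any $\varepsilon$-family, the time spent before absorption up to $t$ is then
$$\frac{1-(1-t)^{1+\gamma}}{1+\gamma}+o(1).$$
This is the expression found in [10] for absorbing games, but here the exponent oscillates forever.

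## 6. Absorbing games

Let $X=\Delta(I)$ and $Y=\Delta(J)$. For $(x,y)\in X\times Y$, let $g$ be the stage payoff in the non absorbing state, $p^*$ the probability of absorption, and $G^*$ the sum of the absorbing payoffs weighted by their probabilities. By (3),
$$g-r=\frac{p^*g-G^*}{z^2+p^*},\qquad\dot r=\frac{z^2(g-r)}{z^2+p^*}.\tag{12}$$
In particular, the sign of $\dot r$ does not depend on $\tau$.

We also have $l_\lambda(t_n)-t_nr=(1-t_n)(r-P^nr)$, and (3) gives $r-P^nr=z^2\sum_{i<n}P^i(g-r)$. Since $g-r$ vanishes in absorbing states,
$$l_\lambda(t_n)-t_nr=z^2(g-r)\,(1-\lambda)^n\sum_{i<n}(1-p^*)^i.\tag{13}$$
Finally,
$$(1-\lambda)^n\sum_{i<n}(1-p^*)^i\le\sum_{i\ge0}(1-\lambda)^{i+1}(1-p^*)^i=\frac1{z^2+p^*},$$
so that
$$\max_t|l_\lambda(t)-tr|\le|\dot r|\le|g-r|.\tag{14}$$

*Proof of Theorem 5 a).* The set $E_c$ is closed, by continuity and compactness. On $(0,1/2]$ the measures $d\lambda/\lambda$ and $d\tau$ are comparable. By (14) and the symmetry between the players, it is enough to bound the Lebesgue measure of the set of $\tau\le0$ at which some optimal pair has $\dot r\ge c$.

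Let $C$ bound all payoffs. Cover $X\times Y\times[-C,C]$ by finitely many compact product sets, on each of which $(x,y,v)\mapsto g(x,y)-v$ varies by less than $c$. Fix one of these boxes. Let $F$ be the closed set of $\tau\le0$ that admit an optimal pair $(x_\tau,y_\tau)$ with $\dot r\ge c$ and $(x_\tau,y_\tau,v_\tau)$ in the box. If $F$ is nonempty, (12) shows that $g(x,y)>v$ throughout the box.

Take $\tau<\tau'$ in $F$ and consider the pair $(x_\tau,y_{\tau'})$. It satisfies $r_{\tau'}\le v_{\tau'}<g(x_\tau,y_{\tau'})$. By (12), its payoff is strictly increasing in the parameter. Therefore
$$v_\tau\le r_\tau<r_{\tau'}\le v_{\tau'}.$$
So the Lipschitz function $v$ is injective on $F$. Complete the chosen pairs into a $0$-family. Lemma 9 then gives $\dot v\ge c$ almost everywhere on $F$. By the area formula,
$$c\,|F|\le\int_F\dot v\,d\tau=|v(F)|\le2C.$$
Summing over the boxes ends the proof. ∎

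*Proof of Theorem 5 b).* In the variable $\tau$, $E$ is a closed subset of $(-\infty,0]$ of finite measure. Choose a continuous integrable function $D(\tau)$ with $z/2\le D\le1/2$ and $D=1/2$ on $E$. Put $f(\tau)=\int_{-\infty}^\tau D$.

Define $B$ on a small interval $[0,u_0]$, with $u_0\le1/4$, by $B(0)=0$ and
$$B(u)=z^2(1-u)\quad\text{when }u=f(\tau).$$
Then
$$B'(u)=z^2\,\frac{1-u-D}{D}\in\big[z^2/2,\ 2z\big].$$
So $B$ is strictly increasing and $C^1$ on $[0,u_0]$, with $B'(0)=0$ and $B\le2B'$.

Let both action sets be $[0,u_0]$, and set
$$g=1,\qquad p^*=B[a,b]\big(1-2(a-b)\big),\qquad G^*=aB[a,b]-B(a)+B[a,b](b^2-a^2).$$
The quantity $aB[a,b]-B(a)$ is symmetric in $a$ and $b$, and $B(\min(a,b))\le2B[a,b]$. Hence $|G^*|\le3B[a,b]\le6p^*$. For $u_0$ small we also have $p^*\le1$. These data thus define a compact game, with absorbing payoffs $\pm6$ reached with probabilities $(p^*\pm G^*/6)/2$.

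For $u=f(\tau)\le u_0$,
$$z^2(1-u)+G^*-p^*u=\big[B(u)-B(a)-B[a,b](u-a)\big]+B[a,b]\big((u-b)^2-(u-a)^2\big).$$
This is positive when $a=u\ne b$, negative when $b=u\ne a$, and zero when $a=b=u$. As in Lemma 6, $v_\lambda=u$, and $u$ is the only optimal stationary strategy of either player.

When $\lambda\to0$ in $E$, we have $u\to0$ and $p^*=B'(u)=z^2(1-2u)\sim\lambda$. By (13), $l_\lambda(t)\to t(1-t)$. ∎

## 7. Concluding comments

The games of Theorem 3 have a uniform value. For each *fixed* $\varepsilon>0$ and small $\lambda$, they therefore admit history dependent $\varepsilon$-optimal strategies with an almost constant payoff, and they do not contradict the existence conjecture of [9]. What the theorem excludes is any rate $\varepsilon(\lambda)$, valid for all compact games with a uniform value, at which stationary strategies achieve this.

A nonlinear limit of optimal stationary play is impossible with one non absorbing state, by Theorem 5, and occurs with six, by Example 11. We do not know the least possible number. We also leave open which further curves arise from non stationary optimal strategies in games where optimal play is not unique.

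## References

[1] O. Catoni, M. Oliu-Barton and B. Ziliotto, Constant payoff in zero-sum stochastic games, *Ann. Inst. H. Poincaré Probab. Statist.* 57 (2021), 1888–1900. Preprint version by M. Oliu-Barton and B. Ziliotto, arXiv:1811.04518.

[2] N. Dmitriev and E. Dynkin, On characteristic roots of stochastic matrices, *Izv. Akad. Nauk SSSR Ser. Mat.* 10 (1946), 167–184.

[3] B. Jaffuel and M. Oliu-Barton, Occupation measures arising in finite stochastic games, arXiv:2003.02487.

[4] J.-F. Mertens and A. Neyman, Stochastic games, *Int. J. Game Theory* 10 (1981), 53–66.

[5] P. Milgrom and I. Segal, Envelope theorems for arbitrary choice sets, *Econometrica* 70 (2002), 583–601.

[6] C. A. O'Cinneide, Characterization of phase-type distributions, *Stochastic Models* 6 (1990), 1–57.

[7] M. Oliu-Barton, Constant payoff in absorbing games, arXiv:2003.02663.

[8] T. Ragel and B. Ziliotto, Constant payoff property in zero-sum stochastic games with a finite horizon, *Dyn. Games Appl.* (2025), arXiv:2409.05683.

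[9] S. Sorin, X. Venel and G. Vigeral, Asymptotic properties of optimal trajectories in dynamic programming, *Sankhya A* 72 (2010), 237–245.

[10] S. Sorin and G. Vigeral, Limit optimal trajectories in zero-sum stochastic games, *Dyn. Games Appl.* 10 (2020), 555–572, arXiv:1812.08414.

[11] G. Vigeral, A zero-sum stochastic game with compact action sets and no asymptotic value, *Dyn. Games Appl.* 3 (2013), 172–186.
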